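# Adversarial Generalization of Graph Neural Networks under Global Attacks: Nearly Tight Bounds on Every Bounded-Degree Graph

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalization bounds for adversarially trained Graph Neural Networks (GNNs) let the attacker choose a new perturbation for every node. A *global* attack must use one perturbed graph for all nodes. On every graph of bounded degree, we characterize how accurately $m$ labels allow one to estimate the global risk or to select the more robust of two given models. The characterization is worst-case over features, labels and models with a bounded number of hops. With $m\le cn$ random labels among $n$ nodes, the error is governed by the number of edges per node that must be cut to split the graph into pieces of size about $k_m=\ln n/\ln(en/m)$. Our bounds match up to a constant factor in the piece size, a logarithmic factor in the error, and an additive sampling term. The minimax selection error is of order $1/k_m$ on trees, $k_m^{-1/q}$ on $q$-dimensional grids, and constant on expanders. It can vanish with $o(n)$ random labels exactly when deleting $o(n)$ edges leaves pieces of size $o(\log n)$. The upper bound covers feature perturbations and edge deletions. The lower bound uses only $\ell_\infty$ feature perturbations and two one-hop networks. For feature attacks and finite feature sets, we also show that global robustness always transfers between locally similar graphs of a bounded-degree family if and only if the family is hyperfinite.

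## 1. Introduction

Message passing makes one perturbation affect several predictions. Cao et al. (2025) identify this interaction as the main obstacle to a theory of adversarial generalization for GNNs, and they give transductive bounds of order $1/\sqrt m$. Their risk, however, maximizes over perturbations separately at every node. Conflicts between attacks on different nodes never enter it.

Their training algorithm instead evaluates all nodes on the same perturbed feature matrix. One perturbed graph for all nodes is also a standard way to measure the robustness of GNNs (Xu et al., 2019; Geisler et al., 2021; Gosch et al., 2023). The maximum then lies outside the sum over nodes, and the risk is no longer an average of individual losses. We ask how many labels are needed to learn this risk, and which property of the graph decides the answer.

For graphs of bounded degree, that property is the cost of cutting the graph into small pieces. The contributions are as follows.

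- **An upper bound on every graph.** Adversarial training on fully labeled pieces, with suitable weights, has error bounded by a multiple of the cut size plus a sampling term (Theorem 4.4). The bound holds for bounded losses and finite-hop GNNs, under feature perturbations and edge deletions with a global budget.
- **A nearly matching lower bound on every graph.** On any given graph, we construct features and two one-hop networks whose risks cannot be estimated or compared more accurately (Theorem 4.7). Both networks have small risk. On any connected graph, $n^{0.99}$ random labels leave a constant error.
- **Exact thresholds.** We characterize when $o(n)$ random labels, $o(n)$ chosen labels and $O(1)$ chosen labels suffice for model selection. The last case is also exactly the one in which local statistics determine the global feature-attack risk (Corollary 4.11 and Theorem 4.12).

*Table 1.* Summary of adversarial generalization results. Our rows give the minimax error of selecting between two one-hop GNNs under feature attacks, with $m\le cn$ random labels and bounded degree. Here $u=n-m$.

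| Reference | Attack | Graph | Rate |
|---|---|---|---|
| Cao et al. (2025) | Per node | Any | $\mathcal O(\max\{m^{-1/2},u^{-1/2}\})$ |
| Hanneke and Shaeiri (2026) | Per example | None | $\Theta(\sqrt{\mathrm{VC}/m})$ |
| This paper | Global | Trees | $\Theta(1/k_m)$ |
| This paper | Global | $q$-dimensional grids | $\Theta(k_m^{-1/q})$ |
| This paper | Global | Expanders | $\Theta(1)$ |
| This paper | Global | Any | Corollary 4.9 |

## 2. Related Work

**Adversarial generalization.** Mustafa et al. (2022) bound the adversarial gap by covering the perturbation set, and Cao et al. (2025) carry this method to GNNs. Liang et al. (2026) give PAC-Bayesian bounds for attacked GNNs. Montasser (2026) and Hanneke and Shaeiri (2026) show that VC classes can be learned robustly with sample size linear in the VC dimension. These works average a worst-case loss over examples. Schuchardt et al. (2021) certify GNNs against a single shared attack by exploiting locality, but they do not study the number of labels. Gosch et al. (2023) observe that an unrestricted transductive learner can defeat any attack by storing its clean predictions. We therefore study the evaluation of given networks and the selection among them.

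**Local estimation on sparse graphs.** Solving a problem separately on small pieces goes back to Lipton and Tarjan (1980). Hassidim et al. (2009) compute such pieces locally, and Newman and Sohler (2013) prove that every property of hyperfinite graphs is testable. Fichtenberger et al. (2019) give a partial converse, and Hatami et al. (2014) study the gap between local and global graph statistics. Hidden linear equations yield query lower bounds in Bogdanov et al. (2002) and Ben-Sasson et al. (2005), where the constraint graph is chosen to be hard. Our lower bound works on a prescribed graph and nearly matches its partition bound at every scale. To our knowledge, this is new. The weighting in our estimator is that of Horvitz and Thompson (1952); see Klusowski and Wu (2020) for estimation from sampled subgraphs.

**Codes on graphs.** Our construction uses edge variables and node constraints in the manner of Tanner (1981). Bravyi et al. (2010) and Baspin and Krishna (2022) use partitions to limit the quality of local codes. We need the opposite implication, from the absence of good partitions to the existence of a code. The idea that expansion lets few random bits imitate many appears in the example of Ornstein and Weiss (1987).

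## 3. Preliminary

Let $G=(V,E)$ have $n\ge2$ nodes and degree at most $\Delta$, where $\Delta\ge2$. The learner knows $G$ and the features $\boldsymbol X\in\mathbb R^{n\times d}$. The labels $y_i$ are arbitrary and fixed, and are revealed in one of two ways:

- **Random labels:** the learner sees the labels on a uniformly random set $S$ of $m$ nodes, as in Cao et al. (2025).
- **Chosen labels:** the learner queries at most $m$ labels adaptively.

An attack $a$ adds a vector $\boldsymbol\delta_i$ with $\|\boldsymbol\delta_i\|_\infty\le\theta$ to each node and deletes some edges from a given set $E_0\subseteq E$. Its cost $|a|$ is the number of perturbed nodes plus the number of deleted edges. Let $f_i(a)$ be the output at node $i$ after the attack. For an integer budget $B\geq 0$, the **global adversarial risk** is

$$
R(f)=\sup_{|a|\le B}\ \frac1n\sum_{i\in V}\ell(f_i(a),y_i).
$$

The **feature attack** is the case $E_0=\emptyset$, $B=n$. For losses in $[0,1]$, averaging over the unlabeled nodes alone changes $R(f)$ by at most $m/n$.

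For $F\subseteq U\subseteq V$, let $\partial_UF$ be the set of edges between $F$ and $U\setminus F$.

**Definition 3.1.** For real $K\ge1$, let $n\,\kappa_G(K)$ be the smallest number of edges cut by a partition of $V$ into pieces of size at most $K$. We call $\kappa_G$ the *fragmentation profile*, and put $\kappa_G(K)=\kappa_G(1)$ for $K<1$. We also define

$$
\sigma_G(K)=\max_{\emptyset\ne U\subseteq V}\frac{|U|}{n}\,\phi_K(U),\qquad
\phi_K(U)=\min\Big\{1,\ \min_{F\subseteq U,\ 1\le|F|\le K}\frac{|\partial_UF|}{|F|}\Big\}.
$$

Thus $\sigma_G(K)$ is large when some large subgraph has no small set with a small boundary. The two quantities agree up to a logarithm.

**Lemma 3.2.** *Let $\sigma=\sigma_G(K)$. Then*

$$
\sigma/2\le\kappa_G(K)\le\sigma\big(\Delta+\ln(1/\sigma)\big),
$$

*where the right side is $0$ if $\sigma=0$.*

For $1\le m\le n$, the relevant piece size for random labels is

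$$
k_m=\frac{\ln n}{\ln(en/m)}\in[0.4,\ \ln n].
$$

For $m\le n/2$, this is, up to constants, the largest size at which some piece of a partition is likely to be fully labeled.

## 4. Main Results

We first give the estimator and its guarantee. We then show that it is nearly optimal on every graph and derive the consequences for graph families. Proofs are in Appendix A.

### 4.1. Generalization Analysis over the Global Risk

**Assumption 4.1.** Each model has *range* $r$: the output $f_i(a)$ depends on $a$ only through the nodes within distance $r$ of $i$ in $G$ and the edges touching them.

**Assumption 4.2.** The loss takes values in $[0,1]$.

GCN, APPNP and GCNII satisfy Assumption 4.1, with $r$ equal to the number of propagation steps.

Fix an integer $K\geq 1$ and a partition $\mathcal P$ attaining $\kappa_G(K)$. For a piece $P$, let $P^\circ$ be the set of nodes whose ball of radius $r+1$ lies in $P$. For $\lambda\ge0$, define

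$$
h_P(f,\lambda)=\sup_{a\text{ inside }P}\Big\{\sum_{i\in P^\circ}\ell(f_i(a),y_i)-\lambda|a|\Big\}\in[0,|P|],
\qquad
\Phi(f,\lambda)=\frac1n\sum_{P\in\mathcal P}h_P(f,\lambda).
$$

An attack inside $P$ changes only nodes of $P$ and edges with both ends in $P$. It is not subject to the budget. The value $h_P$ depends only on the labels in $P$.

**Lemma 4.3.** *Under Assumptions 4.1 and 4.2,*

$$
\Big|R(f)-\min_{\lambda\ge0}\big\{\lambda B/n+\Phi(f,\lambda)\big\}\Big|\le4\Delta^r\kappa_G(K)+K/n .
$$

**Algorithm 1** (adversarial training on labeled pieces).

1. With random labels, put $\widehat\Phi(f,\lambda)=\frac1n\sum_{P\in\mathcal P:\,P\subseteq S}h_P(f,\lambda)/\Pr(P\subseteq S)$.
2. With chosen labels, instead draw $\lfloor m/K\rfloor$ pieces independently with probabilities $|P|/n$. Query their labels, and let $\widehat\Phi$ be the average of $h_P/|P|$.
3. Put $\widehat R(f)=\min\{1,\ \min_{\lambda\ge0}(\lambda B/n+\widehat\Phi(f,\lambda))\}$ and return a minimizer of $\widehat R$.

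**Theorem 4.4.** *Let $\mathcal F$ be a finite class satisfying Assumptions 4.1 and 4.2, and let $m\le n$. Put*

$$
N=\frac nK\Big(\frac m{en}\Big)^K\ \text{ for random labels},\qquad N=\frac mK\ \text{ for chosen labels}.
$$

*If $N\ge1$, then with probability at least $1-\delta$,*

$$
\max_{f\in\mathcal F}|\widehat R(f)-R(f)|\le4\Delta^r\kappa_G(K)+5\sqrt{\frac{\ln(6N|\mathcal F|/\delta)}{N}} .
$$

*On this event, the excess risk of Algorithm 1 is at most twice the right side.*

*Remark* 4.5. An infinite class can be replaced by a cover whose losses approximate it within $\epsilon$, uniformly over nodes, attacks and labels. This adds $\epsilon$ to the error. Width and feature dimension then enter only through the logarithm of the covering number.

### 4.2. A Lower Bound on Every Graph

The main step is to place a linear code on any graph whose small sets expand. Its constraints are local, its codewords look random to the learner, and some word is far from satisfying it.

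**Lemma 4.6.** *Fix $\Delta\ge2$ and an integer $J\ge5$. There are constants $c_1,p_0\in(0,1/2)$, $C_1>0$ and $K_0\ge J$, depending only on $\Delta$ and $J$, with the following property.*

*Let $H$ be a graph on a nonempty node set $U$ with degree at most $\Delta$. Suppose that $|\partial_UF|\ge\phi|F|$ whenever $|F|\le K$, where $K\ge K_0$ and $0<\phi\le1$. Put $w=2\lceil C_1/\phi\rceil$ and $k=\lfloor c_1K\rfloor$. Attach a variable $z_e\in\mathbb F_2^w$ to each edge, and let $z_v$ collect the variables on the edges at $v$.*

*Then there are a set $\Lambda\subseteq U$ with $|\Lambda|\le5|U|/J$, binary matrices $M_v$ with at most $w\Delta/2$ rows for $v\in U$, and binary rows $b_v$ and bits $t_v$ for $v\in\Lambda$, satisfying (a)–(c). Here $z^*$ is uniform on $Z=\{z:M_vz_v=0\text{ for all }v\}$ and $c_v=b_vz_v^*$.*

*(a) Any collection of at most $k$ bits $c_v$ is independent and uniform.*

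*(b) Let $S\subseteq U$ be a random set with $\Pr(T\subseteq S)\le p^{|T|}$ for all $T$, where $p\le p_0$. With probability at least $1-|U|(p/p_0)^k$, the set $S$ is such that the bits $(c_v)_{v\in S\cap\Lambda}$ are independent and uniform.*

*(c) Say that $z$ violates $v$ if $M_vz_v\ne0$, or if $v\in\Lambda$ and $b_vz_v\ne t_v$. Every $z$ violates more than $|U|/(Jw\Delta)$ nodes.*

A **one-hop network** has the form

$$
f_i=\mathrm{MLP}\big(\tilde{\boldsymbol x}_i,\ [g(\boldsymbol A)\widetilde{\boldsymbol X}]_i\big)\in[-1,1].
$$

Here $\widetilde{\boldsymbol X}$ is the attacked feature matrix, the MLP uses ReLU units with biases, and $g(\boldsymbol A)$ is the random walk filter, which averages over a node and its neighbors. In our construction, the attacker supplies the edge variables and the network checks the constraints.

**Theorem 4.7.** *Fix $\Delta\ge2$, $\theta>0$ and $\rho\in(0,1)$. Let the labels be $\pm1$ and let $\ell(f,y)=\psi(yf)$, where $\psi:[-1,1]\to[0,1]$ is continuous and strictly decreasing with $\psi(1)=0$. There are $c,C>0$, depending only on $\Delta,\rho,\psi$, such that the following holds for every graph $G$ of degree at most $\Delta$. Put*

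$$
\sigma=\begin{cases}\sigma_G(Ck_m)&\text{for random labels, }1\le m\le cn,\\ \sigma_G(Cm)&\text{for chosen labels, }m\ge1.\end{cases}
$$

*If $\sigma>0$, there are features and two one-hop networks $f^0,f^1$, of constant depth and with at most $C\sigma^{-2}$ inputs and units, such that under the feature attack:*

1. *For every learner that returns $\hat f\in\{f^0,f^1\}$, there is a labeling on which $R(\hat f)-\min_sR(f^s)\ge c\sigma$ with probability at least $1/3$.*
2. *For every estimator $\widehat R$, there is a labeling on which $|\widehat R-R(f^0)|\ge c\sigma$ with probability at least $1/3$.*

*On these labelings, both networks have global risk at most $\rho$.*

*Remark* 4.8. After an affine normalization, the hinge and logistic losses satisfy the assumption. The theorem also holds for the 0–1 loss with ties counted as $1/2$, except for its last sentence. Part 2 applies in particular to the adversarial training error, and so bounds the two-sided generalization gap from below. It does not contradict bounds for per-node risks, and it does not exclude conservative upper estimates of $R(f)$.

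### 4.3. Minimax Error for Graph Families

Consider the feature attack and $\psi(x)=(1-x)/2$. For random labels, define

$$
\mathcal E_{\rm rand}(G,m)=\sup_{\boldsymbol X,f^0,f^1}\ \inf_{\hat f}\ \sup_y\ \mathbb E\big[R(\hat f)-\min_sR(f^s)\big].
$$

The first supremum is over features of any dimension and pairs of one-hop networks, and the learner returns one of the pair. Define $\mathcal E_{\rm ch}$ in the same way for chosen labels.

**Corollary 4.9.** *There are $c,C>0$, depending only on $\Delta$, such that for every $G$ and $1\le m\le cn$,*

$$
c\,\sigma_G(Ck_m)\ \le\ \mathcal E_{\rm rand}(G,m)\ \le\ 8\Delta\,\kappa_G(k_m/2)+\frac{C\ln n}{\sqrt{\min\{m,\sqrt n\}}}.
$$

**Proposition 4.10.** *Let $n$ be sufficiently large and $1\le m\le cn$. With constants depending only on $\Delta$:*

1. *Every connected graph has $\mathcal E_{\rm rand}=\Omega(1/k_m)$, and every tree has $\mathcal E_{\rm rand}=\Theta(1/k_m)$.*
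2. *The $q$-dimensional grid with equal sides has $\mathcal E_{\rm rand}=\Theta(k_m^{-1/q})$.*
3. *If $|\partial_VF|\ge\phi|F|$ for all $|F|\le n/2$, where $\phi\le1$, then $\mathcal E_{\rm rand}$ and $\mathcal E_{\rm ch}$ are both $\Omega(\phi)$.*

Since $k_m\le\ln n$, even a small constant fraction of random labels leaves an error $\Omega(1/\ln n)$ on every connected graph. For $m\le n^{0.99}$, the error is constant and the hard networks have constant size. Hence the global risk admits no two-sided bound of the form $C(\text{model},\Delta)/\sqrt m$.

**Corollary 4.11.** *Let $G_n$ be graphs with $n\to\infty$ nodes and degree at most $\Delta$.*

1. *$\mathcal E_{\rm rand}(G_n,m_n)\to0$ for some $m_n=o(n)$ if and only if $\kappa_{G_n}(K_n)\to0$ for some $K_n=o(\log n)$.*
2. *$\mathcal E_{\rm ch}(G_n,m_n)\to0$ for some $m_n=o(n)$ if and only if $\kappa_{G_n}(K_n)\to0$ for some $K_n=o(n)$.*

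### 4.4. Generalization across Graphs

The *$L$-profile* of a labeled graph is the distribution of the radius-$L$ ball around a uniform node, including features and labels, up to rooted isomorphism. Clean risks and per-node feature-attack risks are averages of local quantities. They therefore transfer between any two graphs with similar profiles; see Yehudai et al. (2021) for the role of local patterns in clean size generalization.

A family $\mathcal G$ is *hyperfinite* if $\sup_{G\in\mathcal G}\kappa_G(K)\to0$ as $K\to\infty$. In the next theorem, a GNN is any rule whose output at a node depends only on the isomorphism type of a ball of fixed radius with its features.

**Theorem 4.12.** *Consider the feature attack with $\theta>0$ and $\psi(x)=(1-x)/2$. For a family $\mathcal G$ of graphs of degree at most $\Delta$, the following are equivalent.*

*(a) $\mathcal G$ is hyperfinite.*

*(b) $\sup_{G\in\mathcal G}\mathcal E_{\rm ch}(G,m)\to0$ as $m\to\infty$.*

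*(c) For every GNN $f$ with outputs in $[-1,1]$, every finite set of feature vectors and every $\epsilon>0$, there are $L$ and $\eta>0$ with the following property. If two graphs from $\mathcal G$, with such features and any labels, have $L$-profiles within total variation distance $\eta$, then their values of $R(f)$ differ by at most $\epsilon$.*

## 5. Conclusion

When one perturbation must serve all nodes, the worst-case accuracy attainable from limited labels is governed by the fragmentation profile of the graph. Random labels resolve the risk on pieces of size about $\ln n/\ln(en/m)$. On every bounded-degree graph, the interactions between larger pieces create an error that no estimator can remove. Adversarial training on fully labeled pieces is nearly optimal in this sense.

## A. Proof of Main Results

### A.1. Fragmentation and the Upper Bound

*Proof of Lemma 3.2.* Restrict an optimal partition to a set $U$. Each resulting piece $F$ has $|\partial_UF|\ge\phi_K(U)|F|$, and these boundaries sum to at most $2n\kappa_G(K)$. This gives the first inequality.

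For the second, start from $U=V$. While $|U|>\sigma n$, we have $\phi_K(U)\le\sigma n/|U|<1$. So some nonempty $F\subseteq U$ satisfies $|F|\le K$ and $|\partial_UF|\le\sigma n|F|/|U|$. Make $F$ a piece and remove it from $U$. If $\sigma=0$, this process cuts no edge.

If $\sigma>0$, use $|F|/|U|\le\ln(|U|/|U\setminus F|)$ in every step but the last. The ratios $|F|/|U|$ then sum to at most $1+\ln(1/\sigma)$. Making the remaining nodes singletons cuts at most $\Delta\sigma n/2$ further edges. Since $1+\Delta/2\le\Delta$, the claim follows. $\square$

*Proof of Lemma 4.3.* A node outside $\bigcup_PP^\circ$ is within distance $r$ of an endpoint of a cut edge. A ball of radius $r$ has at most $2\Delta^r$ nodes, so there are at most $4\Delta^r\kappa_G(K)n$ such nodes. Let $R^\circ$ be the risk with their losses set to zero. Then

$$
0\le R-R^\circ\le4\Delta^r\kappa_G(K).
$$

Let $g_P(j)$ be the supremum of the total loss on $P^\circ$ over attacks inside $P$ of cost at most $j$. Only finitely many $j$ are needed. By Assumption 4.1,

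$$
nR^\circ=\max\Big\{\sum_Pg_P(j_P):\sum_Pj_P\le B\Big\},\qquad h_P(f,\lambda)=\max_j\{g_P(j)-\lambda j\}.
$$

Relax each $j_P$ to a probability distribution and impose the budget in expectation. By linear programming duality, the relaxed value is $\min_{\lambda\ge0}\{\lambda B+\sum_Ph_P(f,\lambda)\}$.

Apart from nonnegativity, the program has $|\mathcal P|+1$ constraints. A basic optimal solution therefore randomizes in at most one piece. Giving that piece cost zero preserves feasibility and loses at most $K$. So the relaxed value lies in $[nR^\circ,nR^\circ+K]$. $\square$

*Proof of Theorem 4.4.* Put $t=\ln(6N|\mathcal F|/\delta)\ge1$. We may assume $t\le N$, since otherwise the bound exceeds one. Fix $f$ and $\lambda$.

For random labels, $N\ge1$ implies $K\le m$. Hence

$$
\Pr(P\subseteq S)=\binom m{|P|}\Big/\binom n{|P|}\ge\Big(\frac m{en}\Big)^K.
$$

Thus $\widehat\Phi$ is a sum of terms in $[0,1/N]$ and has mean $\Phi\le1$. The second moments of these terms sum to at most $1/N$. By Lemma B.1,

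$$
|\widehat\Phi-\Phi|\le\sqrt{2t/N}+2t/(3N)\tag{1}
$$

with probability at least $1-2e^{-t}$. For chosen labels, Hoeffding's inequality with $\lfloor N\rfloor\ge N/2$ samples gives (1) with the same probability.

Both $\Phi$ and $\widehat\Phi$ are continuous and nonincreasing in $\lambda$, and both are constant for $\lambda\ge K$. For each $f$, choose at most $3N$ points in $[0,K]$, including the endpoints, such that $\Phi$ drops by at most $1/N$ between consecutive points. By a union bound, (1) holds at all these points, for all $f$, with probability at least $1-\delta$. Monotonicity extends (1) to every $\lambda$ at an additional cost of $1/N$. Lemma 4.3 and $K/n\le1/N$ complete the proof. $\square$

### A.2. Construction of the Code

*Proof of Lemma 4.6.* Degrees and boundaries refer to $H$, and we write $\partial F=\partial_UF$. Let $H_2$ be the binary entropy. Put

$$
\eta=\frac1{4\Delta^J},\qquad\nu=2^{-2\eta},\qquad p_0=2^\eta-1,\qquad\xi=2^{-(w/2-1-1/\phi)},\qquad\gamma=\frac1{Jw\Delta}.
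$$

Choose $c_1\in(0,1/2)$ with $H_2(c_1)\le\eta$, and $K_0\ge J$ with $\nu^{K_0}\le\eta/8$. For $C_1\ge2$ we have $w/2-1-1/\phi\ge C_1-2$ and $w\ge2C_1$. So we can choose $C_1$, independently of $\phi$, such that

$$
\xi\le\frac\eta8(1-\nu),\qquad H_2(\gamma)<\frac1J.\tag{2}
$$

**Step 1: a sparse set close to every node.** Every component of $H$ has more than $K$ nodes, because its boundary is empty. Root a spanning tree in each component. Let $D$ consist of the roots and of all nodes whose depth lies in the least populated residue class modulo $J$. Then $|D|\le2|U|/J$, and every node is within distance $J-1$ of $D$.

For any set $F$, each node of $F$ is therefore within distance $J-1$ of $F\cap D$ or of the inner endpoint of an edge of $\partial F$. Balls of this radius have at most $\Delta^J$ nodes, so

$$
|F\cap D|\ge4\eta|F|-|\partial F|.\tag{3}
$$

Let $\Lambda$ be any subset of $U$ of size $\lceil4|U|/J\rceil\le5|U|/J$.

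**Step 2: random constraints.** Let $M_v$ have $\mu_v=w\deg(v)/2-\mathbf 1[v\in D]$ rows. Draw all entries of the $M_v$ and $b_v$ independently and uniformly.

A *candidate* is a nonzero family $(\alpha_v,\beta_v)_{v\in U}$, with $\alpha_v\in\mathbb F_2^{\mu_v}$, $\beta_v\in\mathbb F_2$, and $\beta_v=0$ outside $\Lambda$. Its *support* is $\{v:(\alpha_v,\beta_v)\ne0\}$, and its *weight* is $|\{v:\beta_v=1\}|$. It is a *relation* if

$$
\sum_{v\in U}\alpha_vM_vz_v+\sum_{v\in\Lambda}\beta_vb_vz_v=0\quad\text{for all }z.
$$

No edge touches two components of the support. The restriction of a relation to one such component is therefore again a relation.

Fix a candidate with support $F$. The linear forms contributed by the nodes of $F$ are independent and uniform. Their sum is thus a uniform form in the variables on the edges touching $F$. There are $(\sum_{v\in F}\deg v+|\partial F|)/2$ such edges. So the candidate is a relation with probability

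$$
\pi_F=2^{-w(\sum_{v\in F}\deg v+|\partial F|)/2}.
$$

There are at most $2^{\sum_{v\in F}\mu_v}$ choices of $\alpha$, and (3) gives

$$
2^{\sum_{v\in F}\mu_v}\,\pi_F=2^{-|F\cap D|-w|\partial F|/2}\le2^{-4\eta|F|-(w/2-1)|\partial F|}.\tag{4}
$$

For a nonempty connected set $F$, let $A_F$ be the event that some relation has support $F$ and weight at most $k$. We count the choices of $\beta$ in two cases.

- If $|F|\le K$, there are at most $2^{|F|}\le2^{|\partial F|/\phi}$, by expansion.
- If $|F|>K$, there are at most $2^{H_2(c_1)|F|}\le2^{\eta|F|}$, because $k\le c_1|F|$.

In both cases,

$$
\Pr(A_F)\le2^{-\eta|F|}x_F,\qquad\text{where }x_F=\nu^{|F|}\xi^{|\partial F|}.\tag{5}
$$

**Step 3: excluding all relations of small weight.** We count connected sets by a standard percolation argument (Kesten, 1982). Declare each node open independently with probability $\nu$. The open cluster of $v$ equals a given connected set $F\ni v$ with probability at least $\nu^{|F|}(1-\nu)^{|\partial F|}$. These events are disjoint, so these numbers sum to at most one.

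By (2), the connected sets $F\ni v$ with nonempty boundary contribute at most $\eta/8$ to $\sum x_F$. The only other connected set containing $v$ is its component, which contributes at most $\nu^K\le\eta/8$. Hence

$$
\sum_{F\ni v}x_F\le\eta/4.\tag{6}
$$

Since $1-x\ge2^{-2x}$ on $[0,1/2]$, it follows that

$$
\prod_{F'\cap F\ne\emptyset}(1-x_{F'})\ge2^{-\eta|F|},\tag{7}
$$

where the product is over connected sets.

The event $A_F$ depends only on the random entries at nodes of $F$. By (5), (7) and Lemma B.2, the event $\Omega$ that no $A_F$ occurs has positive probability. On $\Omega$, every relation has weight greater than $k$.

**Step 4: counting the other relations.** Let $W$ be the sum of $p_0^{\text{weight}}$ over all relations with connected support. By Lemma B.2 and (7), conditioning on $\Omega$ increases the probability that a candidate with support $F$ is a relation by a factor of at most $2^{\eta|F|}$. Summing $p_0^{\text{weight}}$ over $\beta$ gives at most $(1+p_0)^{|F|}=2^{\eta|F|}$. By (4) and (6),

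$$
\mathbb E[W\mid\Omega]\le\sum_F2^{-2\eta|F|-(w/2-1)|\partial F|}\le\sum_Fx_F\le|U|.
$$

Fix an outcome in $\Omega$ with $W\le|U|$.

**Step 5: the three properties.** For $T\subseteq\Lambda$, the bits $(c_v)_{v\in T}$ are independent and uniform unless a nonempty sum of the forms $b_vz_v$, $v\in T$, vanishes on $Z$. Such a sum lies in the row space of the constraints defining $Z$. It therefore gives a relation whose $\beta$ is supported in $T$. Restricting to a component gives such a relation with connected support.

This proves (a). It also bounds the failure probability in (b) by

$$
\sum_{\text{connected relations}}p^{\text{weight}}\le(p/p_0)^kW\le|U|(p/p_0)^k.
$$

There is no relation of weight zero, so the constraints defining $Z$ are linearly independent. Hence

$$
\dim Z=w|E(H)|-\sum_v\mu_v=|D|.
$$

We count the words $t\in\mathbb F_2^\Lambda$ for which some $z$ violates at most $\gamma|U|$ nodes. There are at most $2^{H_2(\gamma)|U|}$ choices for the violated set. At each violated node, specify $M_vz_v$ and, if $v\in\Lambda$, the bit $b_vz_v+t_v$. This takes at most $w\Delta$ bits per node. These data confine $z$ to one coset of $Z$, and together with $z$ they determine $t$. By (2), the number of such words is at most

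$$
2^{H_2(\gamma)|U|+\gamma w\Delta|U|+|D|}<2^{4|U|/J}\le2^{|\Lambda|}.
$$

Any remaining word $t$ satisfies (c). $\square$

### A.3. The Lower Bound

*Proof of Theorem 4.7.* Put $J=\lceil10/\rho\rceil$, and choose $\alpha\in(0,1]$ with $\psi(1-\alpha)\le\rho/2$. Let $K=Ck_m$ for random labels and $K=Cm$ for chosen labels. Take $C$ large enough that $K\ge K_0$ and that $k=\lfloor c_1K\rfloor$ is at least $4k_m$ or $m$, respectively.

Let $U$ attain $\sigma=\sigma_G(K)$. Apply Lemma 4.6 to $H=G[U]$ with $\phi=\phi_K(U)\ge\sigma$.

**Step 1: features.** The *territory* of an edge of $H$ consists of its endpoints and all their neighbors in $G$. Each territory meets at most $4\Delta^3$ territories, including itself. We can therefore color the edges of $H$ with $4\Delta^3$ colors so that edges of equal color have disjoint territories.

The features have two blocks.

- The *variable block* has $w$ coordinates per color and is zero at every node. A node $v\in U$ *uses* the coordinates of the colors of its edges in $H$. We identify them with the entries of $z_v$.
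- The *description block* of $v$ stores whether $v\in U$, whether $v\in\Lambda$, which coordinates $v$ uses, and $M_v,b_v,t_v$. These data are padded with zeros to a fixed size, with columns indexed by the variable block. Each bit is stored as $0$ or $3\theta$.

There are $O(w^2)$ coordinates in total. Write $[x]_0^1$ for $x$ clipped to $[0,1]$. The map $x\mapsto[x/\theta-1]_0^1$ recovers every description bit under every attack.

**Step 2: networks.** At node $v$, let $u$ be the variable block of $[g(\boldsymbol A)\widetilde{\boldsymbol X}]_v$, and put $\tau=\theta\Delta/(\Delta+1)$. Define

$$
\zeta_j=\Big[\frac{u_j+\tau}{2\tau}\Big]_0^1,\qquad
\Gamma_v=\Big(\mathbf 1[v\in U]-\sum_{j\text{ used}}\Big(1-\Big[\frac{|u_j|-\tau}{\theta-\tau}\Big]_0^1\Big)\Big)_+ .
$$

If $\Gamma_v>0$, then every used coordinate has $|u_j|>\tau$ and $\zeta_j=\mathbf 1[u_j>0]$. In that case put $I_v=\Gamma_v\mathbf 1[M_v\zeta=0]$, and otherwise put $I_v=0$. For $s\in\{0,1\}$, set

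$$
f_v^s=\begin{cases}I_v\,(-1)^{b_v\zeta+st_v},&v\in\Lambda,\\1-\alpha I_v,&v\notin\Lambda,\end{cases}
$$

where the first expression is zero when $I_v=0$.

These functions are computed by ReLU networks of constant depth with $O(w^2)=O(\sigma^{-2})$ units. We use the following gates.

- The product of a bit $b$ and a number $x\in[0,1]$ is $(b+x-1)_+$.
- The parity of a sum of $O(w)$ bits is a piecewise linear function of that sum with $O(w)$ pieces.
- The indicator that several bits all vanish is $(1-\text{their sum})_+$.
- For $a\in[0,1]$, the expression $(x+a)_+-(x-a)_+-a$ equals $ax$ when $x\in\{-1,0,1\}$. It equals zero for every $x$ when $a=0$, and equals $x$ when $a=1$ and $|x|\le1$.

The last gate multiplies by $\Gamma_v$ and $I_v$ and selects between the two cases. The weights depend only on $\Delta,w,\theta,\alpha$ and $s$.

**Step 3: labels and risks.** Draw $s\in\{0,1\}$ and $z^*\in Z$ independently and uniformly. Put

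$$
y_v=-(-1)^{c_v+st_v}\quad(v\in\Lambda),\qquad y_v=1\quad(v\notin\Lambda).
$$

Both networks have risk at most

$$
R_{\max}=\frac{|\Lambda|\psi(-1)+|U\setminus\Lambda|\psi(1-\alpha)}n\le\frac5J+\frac\rho2\le\rho.
$$

For each edge $e$ of $H$, write $z_e^*$ into the coordinates of its color throughout its territory, using $+\theta$ for one and $-\theta$ for zero. The coloring makes this a well-defined attack. At every $v\in U$ it gives $\Gamma_v=1$ and $\zeta=z_v^*$ on the used coordinates, so $I_v=1$. Hence

$$
R(f^s)=R_{\max}.\tag{8}
$$

Now consider any attack on $f^{1-s}$. For each edge $e$ of $H$, fix one endpoint. Let $z_e$ record which coordinates of the color of $e$ are perturbed positively at that endpoint.

An average of at most $\Delta+1$ numbers in $[-\theta,\theta]$ can exceed $\tau$ only if all of them are positive. Likewise, it can be below $-\tau$ only if all are negative. Both endpoints of each edge at $v$ enter the average at $v$. Therefore $\Gamma_v>0$ implies that $\zeta=z_v$ on the used coordinates.

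By Lemma 4.6(c), $z+z^*$ violates more than $|U|/(Jw\Delta)$ nodes. At such a node, either $M_vz_v\ne0$, or $v\in\Lambda$ and $b_vz_v\ne c_v+t_v$. If $v\in\Lambda$, both cases give $y_vf_v^{1-s}\ge0$. If $v\notin\Lambda$, then $I_v=0$ and $y_vf_v^{1-s}=1$.

Put $g_\psi=\min\{\psi(-1)-\psi(0),\ \psi(1-\alpha)\}>0$. We obtain

$$
R(f^{1-s})\le R_{\max}-\epsilon_0,\qquad\epsilon_0=\frac{g_\psi|U|}{Jw\Delta n}\ge2c\sigma\tag{9}
$$

for a sufficiently small $c$, since $w=O(1/\phi)$.

**Step 4: the learner cannot find $s$.** For chosen labels we have $m\le k$. By Lemma 4.6(a), each newly queried label in $\Lambda$ is uniform given $s$ and all earlier answers. The transcript is therefore independent of $s$.

For random labels, put $p=m/n$ and take $c\le p_0^2/e$. Then $\Pr(T\subseteq S)\le p^{|T|}$ and $(p/p_0)^2\le p/e$. The failure probability in Lemma 4.6(b), applied to $S\cap U$, is at most

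$$
n\Big(\frac m{en}\Big)^{k/2}\le n\Big(\frac m{en}\Big)^{2k_m}=\frac1n .
$$

Given any set $S$ outside this failure event, the observed labels are independent of $s$.

Since $n>K_0\ge5$, every guess of $s$ is wrong with probability at least $\frac12(1-1/n)\ge\frac13$. By (8) and (9), selecting the better network identifies $s$. So does estimating $R(f^0)$ with error less than $\epsilon_0/2$. Averaging over $(s,z^*)$ gives a fixed labeling in each of the two statements.

For the 0–1 loss of Remark 4.8, take $\alpha=2$. Then $g_\psi=1/2$, and only the inequality $R_{\max}\le\rho$ is lost. $\square$

### A.4. Proofs for Graph Families

Throughout, we apply Theorem 4.7 with $\rho=1/2$. Theorem 4.4 with $r=1$, $|\mathcal F|=2$ and $\delta=1/N$ gives, in either label model,

$$
\mathcal E\le8\Delta\kappa_G(K)+O\big(\sqrt{\ln(2N)/N}\big)\qquad(N\ge1).\tag{10}
$$

*Proof of Corollary 4.9.* The lower bound follows from Theorem 4.7. For the upper bound, take $K=\max\{1,\lfloor k_m/2\rfloor\}$. If $k_m\ge2$, then $N\ge\sqrt n/K\ge\sqrt n/\ln n$. Otherwise $N=m/e$. Apply (10), noting that the claim is trivial when $N<1$. $\square$

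*Proof of Proposition 4.10.* In a connected graph, every nonempty proper subset has a boundary edge. Hence $\sigma_G(K)\ge1/K$ for $1\le K<n$. In a rooted tree, repeatedly cutting off a lowest subtree with at least $K/(\Delta+1)$ nodes shows that $\kappa_G(K)=O(1/K)$.

In the grid, cutting into boxes gives $\kappa_G(K)=O(K^{-1/q})$. Lemma B.3 gives $\sigma_G(K)=\Omega(K^{-1/q})$ for $1\le K\le n/2$. In part 3, $\sigma_G(K)\ge\phi$ for $1\le K\le n/2$.

The lower bounds now follow from Theorem 4.7. For the upper bounds, if $m<\sqrt n$ then $k_m<2$, and $\mathcal E_{\rm rand}\le1$ suffices. Otherwise the sampling term in Corollary 4.9 is $o(1/\ln n)$. $\square$

*Proof of Corollary 4.11.* If $m_n=o(n)$, then $k_{m_n}=o(\log n)$. Both necessity claims therefore follow from Theorem 4.7 and Lemma 3.2.

For sufficiency, we may take $K_n$ to be a positive integer. Use $m_n=\lceil en^{1-1/(2K_n)}\rceil$ random labels, or $m_n=\lceil\sqrt{nK_n}\rceil$ chosen labels. In each case $m_n=o(n)$ and $N\to\infty$, so (10) applies. $\square$

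*Proof of Theorem 4.12.* Inequality (10) gives (a)$\Rightarrow$(b), since the error is zero when $m\ge n$. Theorem 4.7 and Lemma 3.2 give (b)$\Rightarrow$(a).

**(c)$\Rightarrow$(a).** Suppose that $\mathcal G$ is not hyperfinite. By Lemma 3.2, there are $\sigma_0>0$ and graphs $G_j\in\mathcal G$ with $\sigma_{G_j}(j)\ge\sigma_0$. They have $n_j>j$ nodes. The sets $U_j$ attaining these values satisfy $|U_j|\ge\sigma_0n_j$ and $\phi_j(U_j)\ge\sigma_0$.

For large $j$, run the construction of Appendix A.3 with $K=j$ and $\phi=\sigma_0$. The network $f^0$ and the finite set of possible feature vectors do not depend on $j$. By (8) and (9), the values of $R(f^0)$ for $s=0$ and $s=1$ differ by a positive constant.

Fix $L$. For large $j$, Lemma 4.6(a) applies to the union of any two balls of radius $L$. The frequency of each ball type then has the same mean for both values of $s$. Its variance is $O(1/n_j)$, because the labels on two disjoint balls are independent. There are finitely many types. By Chebyshev's inequality, there are two labelings, one for each $s$, whose $L$-profiles are at distance $o(1)$. This contradicts (c).

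**(a)$\Rightarrow$(c).** We build a partition by a local random rule, following the idea of Hassidim et al. (2009). Fix $\beta\in(0,1)$, and choose an integer $K$ with $\kappa_G(K)\le\beta^2/4$ throughout $\mathcal G$.

Start with $U=V$. Call a nonempty connected set $F\subseteq U$ *removable* if $|F|\le K$ and $|\partial_UF|\le\beta|F|$. In each round, give every removable set an independent uniform number in $[0,1]$. Remove, as new pieces, those whose number is smaller than that of every other removable set they meet. Each removable set is removed with probability at least $1/Q$, for some $Q=Q(K,\Delta)$.

Suppose $|U|\ge\beta n$. Restrict an optimal partition to $U$ and split its pieces into components. Their boundaries sum to at most $\beta^2n/2\le\beta|U|/2$. So at least half of $U$ lies in removable sets, and the round removes at least $\beta n/(2Q)$ nodes in expectation.

At most $n$ nodes are ever removed. After $T=\lceil2Q/\beta^2\rceil$ rounds we therefore have $\Pr(|U|\ge\beta n)\le\beta$, and hence $\mathbb E|U|\le2\beta n$. Make the remaining nodes singletons. The expected number of cut edges is at most $(\Delta+1)\beta n$.

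Let $r$ be the range of $f$, and let $P(v)$ be the piece containing $v$. The budget of the feature attack is not binding, so the proof of Lemma 4.3 gives

$$
\Big|R(f)-\frac1n\sum_v\mathbb E\,\frac{h_{P(v)}(f,0)}{|P(v)|}\Big|\le4\Delta^r(\Delta+1)\beta .
$$

Each round uses only information within distance $O(K)$. Each expectation in the sum is thus a fixed $[0,1]$-valued function of the labeled ball of some radius $L=L(K,T,r)$. If two $L$-profiles are within distance $\eta$, the risks differ by at most $\eta+8\Delta^r(\Delta+1)\beta$. Choose $\beta$ and $\eta$ small enough. $\square$

## B. Additional Lemmas

**Lemma B.1** (Bernstein's inequality under negative association). *Let $S$ be a uniform $m$-subset of a finite set, and let the sets $P$ be disjoint. Put $Y_P=a_P\mathbf 1[P\subseteq S]$ with $0\le a_P\le b$, and suppose $\sum_P\mathbb EY_P^2\le v$. Then, with probability at least $1-2e^{-t}$,*

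$$
\Big|\sum_P(Y_P-\mathbb EY_P)\Big|\le\sqrt{2vt}+2bt/3 .
$$

The $Y_P$ are negatively associated (Joag-Dev and Proschan, 1983). The moment generating function of their sum is therefore at most the product of the individual ones, and the usual proof applies.

**Lemma B.2** (Erdős and Lovász, 1975; see Haeupler et al., 2011, for the second part). *Let finitely many events $A_i$ be determined by independent variables. Write $A\sim A'$ if the sets of variables determining $A$ and $A'$ intersect. Suppose $x_i\in(0,1)$ and*

$$
\Pr(A_i)\le x_i\prod_{j\ne i:\,A_j\sim A_i}(1-x_j)\quad\text{for all }i.
$$

*Then $\Omega=\bigcap_iA_i^c$ has positive probability. Every event $A$ determined by the same variables satisfies*

$$
\Pr(A\mid\Omega)\le\Pr(A)\prod_{j:\,A_j\sim A}(1-x_j)^{-1}.
$$

**Lemma B.3** (Bollobás and Leader, 1991). *In the $q$-dimensional grid with equal sides and $n$ nodes, every nonempty set $F$ with $|F|\le n/2$ has at least $c_q|F|^{1-1/q}$ boundary edges, where $c_q>0$ depends only on $q$.*

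## C. Limitations

The results are distribution-free, and the hard networks are built to check linear equations. Particular trained networks, or labels from a restricted model, may need fewer labels. The lower bound concerns risk estimation and selection from a given pair. It does not bound the excess risk over all networks of an architecture, and it is proved only for feature attacks.

Our constants depend on the maximum degree, and edge insertions are not covered. Algorithm 1 assumes exact optimization, although any partition can be used with its own cut size in place of $n\kappa_G(K)$. We do not know whether the logarithmic gap between the two bounds can be closed on every graph.
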